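# How many additive value functions can anonymous preference information identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of decision-makers answers matching queries anonymously. Each member has an additive value function on bounded scales, with continuous and strictly increasing marginals. Queries may involve all criteria, and we observe the exact distribution of the answers to every list of $k$ queries put to one respondent. If no criterion weight exceeds $\omega$, we show that every population with fewer than $2^{\max(k,\,2k+1-\lceil\omega/(1-\omega)\rceil)}$ types is identified, and that this bound is exact. When no weight exceeds $1/2$, the threshold is $4^k$, the square of the known threshold for unstructured rankings. Unlinked answers then always identify three types, but not always four. For any finite number of types, unlinked answers leave finitely many candidate value functions. When no weight exceeds $1/3$, each candidate is a committee of the true types. If no two types agree on an open set of alternatives, the population is identified.

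## 1 Introduction

An additive value function evaluates an alternative $x=(x_1,\dots,x_n)$ by $u(x)=\sum_i u_i(x_i)$. We scale it to range from 0 to 1, and call the range of the marginal $u_i$ the *weight* of criterion $i$. A matching query displays two alternatives with one evaluation missing, and asks for the evaluation that makes them indifferent. Such queries determine the value function of a single decision-maker (DM).

Auriau, Belahcène, Malherbe, Mousseau and Pirlot [3] ask what remains of this when answers are anonymous. They treat two DMs with piecewise linear marginals and known breakpoints, and leave open both general marginals and larger groups. The following variation on their electric-car example shows that even two DMs can be impossible to identify.

**Example 1.** Cars cost between 10k€ and 50k€. Their autonomy scale has three linear pieces, with breakpoints at 200km and 500km. Describe a DM by the worth of these pieces in k€, and compare the two pairs

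$$\{(10,50,2),\ (2,50,10)\}\qquad\text{and}\qquad\{(10,50,10),\ (2,50,2)\}.$$

No price difference pays for the middle piece, so no answer depends on both outer pieces. The two pairs therefore return the same anonymous answers to every query. Hence Theorem 1 of [3] needs a nondegeneracy hypothesis, such as the conditions on slope ratios used in Section 5 of that paper.

In this example, one criterion outweighs the rest. Our main result quantifies this effect exactly, for all continuous strictly increasing marginals. A *session* of length $k$ consists of $k$ queries answered by the same unnamed respondent, so $k=1$ is complete anonymity. The alternatives in a query may differ on any number of criteria. A population is *$k$-identifiable* if no other population, finite or not, yields the same distribution of answers in every session of length $k$. The *types* of a finite population are its distinct value functions.

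**Theorem 1.** *Let $n\ge2$, $k\ge1$ and $1/n\le\omega<1$. Set*

$$D=\left\lceil\frac{\omega}{1-\omega}\right\rceil,\qquad T=2^{\max(k,\;2k+1-D)}.$$

*(a) Every population with fewer than $T$ types, all with weights at most $\omega$, is $k$-identifiable.*

*(b) Some population of $T$ equally frequent piecewise linear types, all with weights at most $\omega$, is not $k$-identifiable, even by adaptive sessions.*

The threshold is thus $4^k$ for $\omega\le1/2$. It is halved as $\omega$ passes each of $1/2,\ 2/3,\ 3/4,\dots$, until it reaches $2^k$.

We next describe the ambiguity that remains beyond the threshold. A set $U$ of value functions *covers* $v$ if every indifference of $v$ is shared by some member of $U$. A *committee* on $U$ is a maximal family of pairwise intersecting nonempty subsets of $U$, called winning coalitions. The number $\Lambda(m)$ of committees on $m$ members is $1,2,4,12,81,2646,\dots$ [5].

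**Theorem 2.** *Let $P$ be a population with a set $U$ of $m<\infty$ types.*

*(a) $U$ covers finitely many value functions. Every population that answers single queries as $P$ does is supported on them.*

*(b) Suppose that the weights of each type satisfy $2w_i+w_j\le1$ for all $i\ne j$, as happens when none exceeds $1/3$. Then there is an injective map $v\mapsto G(v)$ from covered value functions to committees on $U$ with the following property. In the plane of any two criteria, near each point of a dense open set, the types whose preferences coincide with those of $v$ form a winning coalition of $G(v)$. In particular, $U$ covers at most $\Lambda(m)$ value functions. This bound is attained for all $m\ge1$ and $n\ge3$.*

Finally, ambiguity can only come from exact local agreement between types.

**Theorem 3.** *A finite population is 1-identifiable if no two of its types rank the alternatives of a nonempty open set in the same way. No condition on the weights is needed.*

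The proofs use neither derivatives nor breakpoints. They rest on two building blocks:

- *Local slopes.* Two DMs who share a generic indifference have affinely related marginals near all the evaluations involved.
- *Probes.* A probe partitions a finite set of DMs according to their behavior along a sequence of evaluations. It also detects differences that local slopes miss.

One probe allows a single query to split a group twice, unless a heavy criterion prevents compensation. We show that this exception occurs at most $D-1$ times in a session, which gives Theorem 1(a). Reading two probes with one query gives Theorem 2.

Section 2 reviews earlier work and Section 3 sets the notation. Sections 4 and 5 construct and combine the building blocks. Section 6 proves the theorems.

## 2 Background and Related Work

The uniqueness of an additive representation for one DM is a classical result of conjoint measurement [10]. The UTA method [9] fits such a representation with piecewise linear marginals, and Auriau et al. [2] fit several at once to heterogeneous preference statements. The identification problem studied here comes from [3].

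The closest quantitative result is due to Mao and Wu [11, Theorem 2.6]. For mixtures of $m$ arbitrary rankings of sufficiently many items, groups of $\lfloor\log_2m\rfloor+1$ linked comparisons are necessary and sufficient. In our terms, their threshold is $2^k$. The halving argument and the parity construction behind such bounds are classical for null designs [7], and we use both. What we add is a second halving per query, together with an exact count of the occasions on which it fails.

Fox and Gandhi [6] identify distributions of utility functions through a separability condition, which they verify for classes such as real analytic functions. The idea of isolating one type by one observation also underlies Theorem 3. There, however, competing populations are not assumed to satisfy any such condition. For linear utilities, Ge et al. [8] identify arbitrary populations from two comparisons per respondent. Theorem 1(b) shows that no fixed session length achieves this for additive value functions. Aiyer and Shao [1] count the repeated comparisons needed for a different target, the ranking by average utility under Bradley–Terry noise.

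The links between two-coordinate projections, majority operations and maximal intersecting families are known in algebra and voting theory [4, 12]. Theorem 2 derives this structure from continuous indifference data. Lemma 1 is a local form of Pexider's functional equation (see [13]). We prove the version that we need.

## 3 Problem setting

There are $n\ge2$ criteria, each rescaled to $[0,1]$. A *model* is a function $u(x)=\sum_iu_i(x_i)$ whose marginals are continuous and strictly increasing, with $u_i(0)=0$ and weights $w_i(u)=u_i(1)$ summing to 1. A *population* is a Borel probability measure on the set of models, equipped with the uniform topology. It is finite if it has finite support.

A *level* is a point of $(0,1)$ on a specified criterion. For a level $s$ of criterion $i$, we abbreviate $u_i(s)$ to $u(s)$. A *statement* is a pair $z=(p,q)$ of alternatives in $(0,1)^n$. It has $2n$ *entries*, two per criterion. A model $u$ *accepts* $z$ if $u(p)=u(q)$.

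For a finite set $S$ of models, let $S[z]$ be the set of members that accept $z$. By continuity, $S[z']\subseteq S[z]$ for all $z'$ close enough to $z$. We write $V(U)$ for the set of models covered by $U$, that is, the models that accept only statements $z$ with $U[z]\neq\emptyset$.

A *query* is a statement with one blank entry. The answer of $u$ is the unique level that completes it into a statement accepted by $u$, or "None" if there is no such level. For each session, we observe the joint distribution of the answers of a model drawn from the population. The distributions of $k$ linked pairwise comparisons determine these joint distributions, so our positive results also hold for comparisons.

In [3], the two alternatives differ on two criteria only. This is no restriction when $n=2$. For $n=3$, it already prevents the identification of three linear DMs.

**Example 2.** Take three equally frequent linear DMs whose weights are the permutations of $(\frac12,\frac14,\frac14)$, and three whose weights are the permutations of $(\frac15,\frac25,\frac25)$. On any two criteria, both groups have the weight ratios $\frac12,1,2$. Two-criteria queries cannot tell the groups apart, whereas Theorem 1 shows that general queries can.

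**Compensation rule.** We often need a statement that is accepted by a model $a$ and contains prescribed levels, at most two per criterion. We are free to place these levels in $p$ or in $q$. The criteria with two prescribed levels create a value difference $\Delta$. Any other criterion $j$ can produce every difference whose absolute value is below its *capacity*. The capacity is $w_j(a)$ if no level is prescribed on $j$, and

$$\max\{a(s),\,w_j(a)-a(s)\}\ \ge\ w_j(a)/2$$

if one level $s$ is prescribed. The statement therefore exists whenever $|\Delta|$ is smaller than the total capacity.

## 4 Reading Patterns

Throughout Sections 4 and 5, $S$ is a fixed finite set of models.

### 4.1 Obtaining Local Slopes from a Statement

**Lemma 1.** *Let $f_1,\dots,f_d$ be continuous functions on open intervals, with $d\ge2$. There is a countable set $E\subset\mathbb R$, empty if $d\ge3$, with the following property. Suppose that $c=\sum_et_e\notin E$, and that $\sum_ef_e(t'_e)$ is constant for $t'$ near $t$ in the hyperplane $\sum_et'_e=c$. Then each $f_e$ is affine near $t_e$, and all have the same slope.*

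The proof is in Appendix A.

For $a,b\in S$, we say that $b$ has *slope $\lambda$ over $a$* at a level $s$ of criterion $i$ if $b_i-\lambda a_i$ is constant near $s$. This constant is the *offset*. The slope is unique and positive. It exists on an open set of levels, where slope and offset are locally constant. They therefore take countably many values. Connectedness gives the following fact.

> (★) If $b$ has a common slope over $a$ at the $n$ coordinates of each point of $(0,\theta)^n$, then $b=\lambda a$ on $[0,\theta]^n$ for some $\lambda$.

An open interval of levels is *regular* if, for each pair in $S$, the slope exists either everywhere or nowhere on it. A level is regular if it lies in such an interval. Regular levels form a dense open set, since we only exclude the boundaries of finitely many open sets.

Give each entry $e$ of a statement the sign $\eta_e=1$ if it belongs to $p$, and $\eta_e=-1$ otherwise. For $a,b\in S$ and an entry $e$ on criterion $i$, put

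$$t_e=\eta_e\,a(z_e),\qquad f_e(t)=\eta_e\,b_i\big(a_i^{-1}(\eta_et)\big).$$

Then $a$ accepts $z$ if and only if $\sum_et_e=0$, and $b$ accepts $z$ if and only if $\sum_ef_e(t_e)=0$.

Fix a countable subfield $F$ of $\mathbb R$ that contains all slopes and offsets for pairs in $S$. We also require it to contain the sets $E$ given by Lemma 1 for the functions $f_e$, for every pair in $S$ and every choice of $2n-2$ entries.

**Lemma 2.** *Let $a\in S$ accept $z$. Freeze at most two entries of $z$, and call the others free. If two are frozen, assume that $\sum_{e\text{ frozen}}\eta_ea(z_e)\notin F$. Let $M$ be the set of statements accepted by $a$ that have the same frozen entries.*

*(i) If $b\in S$ accepts a neighborhood of $z'$ in $M$, then $b$ has a common slope $\lambda$ over $a$ at all free entries of $z'$, and*

$$\sum_{e\text{ frozen}}\eta_e\,(b-\lambda a)(z_e)\in F.\tag{1}$$

*(ii) For a dense set of $z'\in M$, the conclusions of (i) hold for every $b\in S[z']$.*

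*Proof.* (i) Apply Lemma 1 to the free entries. Either there are at least three of them, or their sum in the coordinates $t_e$ lies outside $F$. This gives the common slope. The function $b-\lambda a$ takes equal values on the two alternatives of $z'$. Its terms at the free entries are offsets, which yields (1).

(ii) The statements accepted by $b$ form a closed subset of $M$, whose boundary in $M$ is nowhere dense. Take $z'$ outside these finitely many boundaries. ∎

### 4.2 Obtaining Probes

Slopes at regular levels do not suffice to distinguish models. If $b$ is proportional to $a+c(x_1)$, where $c$ is the Cantor function, then $b$ has one and the same slope over $a$ on a dense open set of levels. Probes detect such differences by working modulo $F$.

A *probe* $\sigma$ consists of a sequence $(x_\nu)$ of levels of one criterion and a regular *reference* level $r$ of another criterion. For all $a,b\in S$, we require:

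- **(P1)** The numbers $a(x_\nu)$ are pairwise incongruent modulo $F$.
- **(P2)** If $b$ has a slope $\lambda$ over $a$ at $r$, the numbers $h^{ab}_\nu=(b-\lambda a)(x_\nu)$ are either all congruent or pairwise incongruent modulo $F$.

Call $a$ and $b$ *equivalent* for $\sigma$ if this slope exists and the $h^{ab}_\nu$ are all congruent. This is an equivalence relation. Indeed, $F$ is a field containing the slopes, and

$$h^{ba}=-h^{ab}/\lambda,\qquad h^{ac}=h^{bc}+\lambda'h^{ab},$$

where $\lambda'$ is the slope of $c$ over $b$ at $r$. We write $[a]_\sigma$ for the class of $a$, and say that $\sigma$ *separates* inequivalent models.

**Lemma 3.** *Let $a,b\in S$.*

*(i) Let $I$ be an open interval of levels of criterion $i$, and $r$ a regular level of another criterion. Some probe with sequence in $I$ and reference $r$ separates $a$ and $b$, unless $b$ has a slope $\lambda$ over $a$ at $r$ and $b_i-\lambda a_i$ is constant on $I$.*

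*(ii) On each criterion, write $(0,\theta)$ as a union of open intervals. Choose regular levels $r_1<\theta$ on criterion 2 and $r_2=\dots=r_n<\theta$ on criterion 1. Unless $a$ and $b$ are proportional on $[0,\theta]^n$, they are separated by a probe whose sequence lies in one of the given intervals of some criterion $i$ and whose reference is $r_i$.*

*Proof.* (i) Choose the $x_\nu\in I$ successively. At each step, (P1) excludes countably many levels. If the slope exists and $b_i-\lambda a_i$ is not constant on $I$, this continuous function takes uncountably many values. We can then also make $h^{ab}_\nu$ incongruent to its predecessors. Every sequence in $\mathbb R/F$ has a constant or an injective subsequence, so finitely many extractions ensure (P2) for all pairs.

(ii) If no such probe exists, (i) shows that each $b_i-\lambda_ia_i$ is locally constant on $(0,\theta)$, where $\lambda_i$ is the slope at $r_i$. Hence it vanishes on $[0,\theta]$. For $i\ge2$, the level $r_i$ lies on criterion 1, so $\lambda_i=\lambda_1$. ∎

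## 5 Separation Patterns

We now turn the classes of a probe into groups that can be recognized from their answers.

### 5.1 Separation with one probe

We first measure how far two distinct models agree. Say that $a$ and $b$ *agree near the origin* if $b=\lambda a$ on $[0,\theta]^n$ for some $\lambda,\theta>0$. In that case, let $s_i^{ab}$ be the largest $s$ such that $b_i=\lambda a_i$ on $[0,s]$. Otherwise, let $s_i^{ab}=0$ for all $i$. Define

$$\delta(a,b)=\min\left\{\frac{a_i(s_i^{ab})}{1-w_i(a)}\ :\ s_i^{ab}<1\right\}.$$

The set is nonempty, because distinct models are not proportional. Moreover,

$$\delta(a,b)<\max_i\frac{w_i(a)}{1-w_i(a)}.\tag{2}$$

A set has *depth at least $\ell$* if $\delta(a,b)\ge\ell$ for all its distinct members $a,b$. The next lemma splits $S$ once. It then splits each part a second time, unless that part has gained a unit of depth.

**Lemma 4.** *Let $|S|\ge2$, and let $S$ have depth at least $\ell$, where $\ell\ge0$ is an integer. Then $S$ has a partition into at least two classes such that:*

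*(i) each class is a disjoint union of sets of the form $S[z]$;*

*(ii) if $a\neq b$ belong to a class $C$ and $\delta(a,b)<\ell+1$, some statement $z$ satisfies $a\in S[z]\subseteq C\setminus\{b\}$.*

*Proof.* **Witnesses.** For each ordered pair with $\delta(a,b)<\ell+1$, we choose finitely many *witness* levels at which $b$ has no common slope over $a$. Each witness $y$, on a criterion $j$, will satisfy

$$a(y)<(\ell+1)(1-w_j(a)).\tag{3}$$

If $a$ and $b$ agree near the origin, take the single level $y=s_j^{ab}$, where $j$ attains $\delta(a,b)$. There is no slope at $y$, since a slope would extend the equality $b_j=\lambda a_j$ beyond $y$. Otherwise, choose $\theta>0$ such that all levels below $\theta$ satisfy (3). By (★), the coordinates of some point of $(0,\theta)^n$ are witnesses.

**The partition.** Let $\varepsilon>0$ be small, as specified below. We choose a probe $\sigma$ with at least two classes, and an open set $J$ of levels containing its reference.

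- *Case 1: some pair does not agree near the origin.* Then $\ell=0$. Lemma 3(ii) gives a probe that separates this pair, with sequence and reference below $\varepsilon$. Let $J$ be a regular interval around the reference.
- *Case 2: all pairs agree near the origin.* Put $s_j=\min_{a\ne b}s_j^{ab}>0$, and fix $i$ with $s_i<1$. Require $\varepsilon<\min_js_j$ and $\varepsilon<1-s_i$. Let $J$ consist of the levels in $(0,s_j)$ on every criterion $j$. For a pair attaining $s_i$, the function $b_i-\lambda a_i$ is not constant on $(s_i,s_i+\varepsilon)$. Lemma 3(i) gives a probe that separates this pair, with sequence in this interval and reference in $J$.

In both cases, each pair has either no slope anywhere on $J$, or the same slope throughout $J$. The partition is given by the classes of $\sigma$.

Choose a term $x=x_\nu$ such that $h^{ab}_\nu\notin F$ for all inequivalent pairs that have a slope on $J$. By (P2), this excludes finitely many terms. Call a statement *anchored* if one entry is the level $x$ and another entry lies in $J$. Lemma 2(ii), with $x$ frozen, gives:

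> (†) Every anchored statement accepted by $a$ can be approximated, with $x$ unchanged, by anchored statements $z$ such that $a\in S[z]\subseteq[a]_\sigma$.

Indeed, any $b\in S[z]$ has a slope on $J$, and (1) says that $h^{ab}_\nu\in F$.

**Proof of (i).** Take $p\in(0,1)^n$ with $x$ and the reference among its coordinates. In the statement $(p,p)$, blank one entry of the second alternative. Consider a small open set of nearby queries, keeping the entry $x$ of the first alternative fixed. On this set, every $a\in S$ has an answer, which depends continuously on the query.

The queries whose completion $z$ by $a$ satisfies $S[z]\subseteq[a]_\sigma$ form an open subset, which is dense by (†). Choose a query that has this property for all $a\in S$. Grouping the models by their answers partitions $S$ into sets $S[z]$, each contained in a class.

**Proof of (ii).** We claim that, for small $\varepsilon$, each witness $y$ of $(a,b)$ is a free entry of an anchored statement accepted by $a$. Let $j$ be the criterion of $y$. We apply the compensation rule.

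- *Case 1.* Take $o\in(0,\varepsilon)^n$ with $x$ and the reference among its coordinates. Prescribe $y$ and all coordinates of $o$. As $\varepsilon\to0$, the difference $|\Delta|$ tends to $a(y)$. The total capacity tends to $1-w_j(a)$, which is larger by (3).
- *Case 2, with $j=i$.* Some $b'\ne a$ has $s_i^{ab'}=s_i$, since otherwise all members would be proportional to $a$ beyond $s_i$. The depth assumption thus gives $a(s_i)\ge\ell(1-w_i(a))$. Also, $y\ge s_i$. Prescribe $x$ and $y$ on criterion $i$, and a level below $\varepsilon$ on another criterion. Then $|\Delta|$ tends to $a(y)-a(s_i)$. The total capacity tends to $1-w_i(a)$, which is larger by (3).
- *Case 2, with $j\ne i$.* Prescribe $y$ on criterion $j$. On criterion $i$, prescribe $x$ and a level in $(s_i-\varepsilon,s_i)\subset J$. Then $|\Delta|$ tends to 0, while the total capacity is at least $w_j(a)/2$.

There are finitely many witnesses, so one $\varepsilon$ serves for all of them.

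Suppose that $b$ accepted every anchored statement accepted by $a$. By the claim and Lemma 2(i), $b$ would have the same slope over $a$ at every witness as on $J$. This contradicts the choice of the witnesses. Hence some anchored statement is accepted by $a$ and not by $b$. Approximating it by (†) proves (ii). ∎

### 5.2 Separation with two probes

**Lemma 5.** *Let $a\in S$, and let $\sigma=((x_\nu),r)$ and $\tau=((y_{\nu'}),r')$ be probes. Suppose that, for all $\nu,\nu'$, the model $a$ accepts a statement that has $x_\nu$ and $y_{\nu'}$ as two entries, and has $r$ and $r'$ among its other entries. (One entry may serve for both if $r=r'$.) Then some statement $z$ satisfies*

$$a\in S[z]\subseteq[a]_\sigma\cap[a]_\tau.$$

*Proof.* Write $h$ and $g$ for the numbers in (P2) associated with $\sigma$ and $\tau$. We look for indices such that, for both signs,

$$a(x_\nu)\pm a(y_{\nu'})\notin F\qquad\text{and}\qquad h^{ab}_\nu\pm g^{ab}_{\nu'}\notin F.$$

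The second condition is required for each $b\notin[a]_\sigma\cap[a]_\tau$ that has slopes over $a$ at both references. In an $N\times N$ grid of indices, each condition excludes at most one cell per row, or at most one cell per column. Suitable indices therefore exist once $N>2|S|+2$.

Freeze $x_\nu$ and $y_{\nu'}$ in the corresponding statement. Apply Lemma 2(ii), keeping the reference entries inside regular intervals around $r$ and $r'$. Every $b$ that accepts the resulting statement has a common slope over $a$ at $r$ and $r'$, and satisfies (1). By the choice of indices, $b\in[a]_\sigma\cap[a]_\tau$. ∎

## 6 General Identification Results

In this section, $P$ is a finite population with set of types $U$, and $m=|U|$.

### 6.1 Reduction to finitely many candidates

**Lemma 6.** *Let $v\in V(U)$ and $p,q\in[0,1]^n$. If $u(p)\ge u(q)$ for all $u\in U$, then $v(p)\ge v(q)$.*

*Proof.* Suppose that $v(p)<v(q)$. Then some coordinate of $p$ is below 1. Raising it slightly makes all the inequalities for $U$ strict and preserves $v(p)<v(q)$. A further small perturbation puts $p$ and $q$ in the open cube.

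Now move $p$ linearly towards $(1,\dots,1)$ and $q$ linearly towards $(0,\dots,0)$. Before the end, we reach a statement accepted by $v$. Every member of $U$ still strictly prefers its first alternative, so $v$ is not covered. ∎

*Proof of Theorem 2(a).* Let $Q$ answer single queries as $P$ does. For $Q$-almost every $v$, the answer of $v$ to each query with rational entries is the answer of some type of $P$. The completions of these queries are dense among the statements accepted by $v$. The statements accepted by some member of $U$ form a closed set, so $v\in V(U)$.

It remains to bound $V(U)$. Let $j(1)=2$, and $j(i)=1$ for $i\ge2$. On each criterion $i$, write $(0,1)$ as a finite union of open intervals $(\alpha,\beta)$ such that

$$u_i(\beta)-u_i(\alpha)\le u_{j(i)}(1)-u_{j(i)}(1/2)\qquad\text{for all }u\in U.$$

By Lemma 6, the same inequalities hold for all of $V(U)$. Let $N$ be the total number of intervals.

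Take any finite $S$ with $U\subseteq S\subseteq V(U)$. Choose references $r_i<1/2$ as in Lemma 3(ii), with $\theta=1$. For $v\in S$ and one of the intervals $I$ of criterion $i$, define

$$G_I(v)=\{\,U\cap[v]_\sigma:\ \sigma\text{ is a probe with sequence in }I\text{ and reference }r_i\,\}.$$

By the compensation rule, Lemma 5 applies to $v$ and any two of these probes. The resulting set $S[z]$ meets $U$, because $v$ is covered. Hence any two members of $G_I(v)$ intersect.

If $v\ne v'$, Lemma 3(ii) gives a separating probe for some $I$. It contributes disjoint sets to $G_I(v)$ and $G_I(v')$, so these families differ. Therefore $|S|\le2^{N2^m}$. This bound does not depend on $S$, so $V(U)$ is finite. ∎

### 6.2 Identification below the threshold

A *null design of order $k$* is a nonzero, finitely supported signed measure $\mu$ on models such that

$$\mu\{u:\ u\text{ accepts }z_1,\dots,z_t\}=0$$

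for all $0\le t\le k$ and all statements $z_1,\dots,z_t$. The case $t=0$ says that the total mass is zero.

**Lemma 7.** *Let $D\ge1$ and $\ell\ge0$ be integers. Let $\mu$ be a null design of order $k\ge0$ whose support has depth at least $\ell$. Suppose that each positive atom $a$ satisfies $w_i(a)\le D(1-w_i(a))$ for all $i$. Then $\mu$ has at least $2^{\max(k,\,2k+1+\ell-D)}$ positive atoms.*

*Proof.* We use induction on $k$. If $k=0$, there are a positive atom $a$ and a negative atom $b$. By (2), $\ell\le\delta(a,b)<D$, so the required number of atoms is 1.

Let $k\ge1$, and let $S$ be the support of $\mu$. Suppose that the indicator of a nonempty set $A\subseteq S$ is a linear combination of indicators of sets $S[z]$. Then the restriction of $\mu$ to $A$ is a null design of order $k-1$. This applies to each class $C$ of Lemma 4.

If $C$ has depth at least $\ell+1$, induction gives at least $2^{\max(k-1,\,2k+\ell-D)}$ positive atoms in $C$.

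Otherwise, Lemma 4(ii) divides $C$ into two nonempty sets $S[z]$ and $C\setminus S[z]$. Both carry null designs of order $k-1$ and have depth at least $\ell$. Each therefore contains at least $2^{\max(k-1,\,2k-1+\ell-D)}$ positive atoms, and $C$ again contains at least $2^{\max(k-1,\,2k+\ell-D)}$.

There are at least two classes, which completes the induction. ∎

*Proof of Theorem 1(a).* Suppose that $Q\ne P$ gives the same distributions in all sessions of length $k$. By Theorem 2(a), $Q$ is finite. Accepting a statement means giving a specified answer to a query, so $P-Q$ is a null design of order $k$. Its positive atoms are types of $P$, and they satisfy $w_i/(1-w_i)\le D$. Lemma 7 with $\ell=0$ gives $m\ge T$. ∎

### 6.3 Failure at the threshold

Fix weights $w_1,\dots,w_n$ and disjoint closed intervals $B_1,\dots,B_L\subset(0,1)$. For each $t$, choose an increasing piecewise linear bijection $\varphi_t$ of $B_t$ other than the identity. For $\xi\in\{0,1\}^L$, let $\varphi^\xi$ equal $\varphi_t$ on each $B_t$ with $\xi_t=1$, and the identity elsewhere. Define the distinct models

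$$u^\xi(x)=w_1\varphi^\xi(x_1)+\sum_{i\ge2}w_ix_i.\tag{4}$$

Every $\varphi^\xi$ preserves every $B_t$. Evaluating $\varphi^\xi$ or its inverse at a point thus requires at most one bit of $\xi$. Answering a query requires reading at most two bits, one after the other.

*Proof of Theorem 1(b).* Take $w_1=\omega$, and $w_i=(1-\omega)/(n-1)\le\omega$ for $i\ge2$. Let $D'=\min(D,k+1)$. Since $D'-1<\omega/(1-\omega)$, there are $D'$ subintervals of $(0,1)$, called *zones*, at pairwise distance greater than $(1-\omega)/\omega$. Place one interval $B_t$ in each of the first $D'-1$ zones, and $2k+3-2D'$ intervals in the last zone. Then $L=2k+2-D'$.

No query requires bits from two zones. If its two levels on criterion 1 are given and lie in different zones, the answer is "None". If one of them is blank, the value of $\varphi^\xi$ to be inverted lies within $(1-\omega)/\omega$ of the value at the given level.

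Reading all the bits therefore takes at least

$$(D'-1)+\left\lceil\frac{2k+3-2D'}{2}\right\rceil=k+1$$

queries. A session of length $k$, adaptive or not, is thus simulated by a decision tree in which every leaf leaves some bit unread.

Each leaf is reached by equally many vectors $\xi$ of even and of odd parity. The uniform populations on the even and on the odd vectors consequently give the same distribution of answers. Each has $2^{L-1}=T$ types. ∎

**Example 3.** With equal weights and $L=3$, unlinked answers cannot distinguish the four DMs $000,011,101,110$ from the four DMs $100,010,001,111$. By Theorem 1(a), any population formed from three of these DMs is 1-identifiable.

### 6.4 The candidates as committees

*Proof of Theorem 2(b).* Let $S=V(U)$, which is finite. The inequality $w_i\le1-w_i-w_j$ compares two vertices of the cube. By Lemma 6, it holds for every $v\in S$.

We check that Lemma 5 applies to $v$ and any two probes. Four levels are prescribed, at most two on each criterion.

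- If they lie on four different criteria, then $\Delta=0$.
- If criterion $i$ has two of them and criteria $j,j'$ have one each, then $|\Delta|<w_i$. The total capacity is at least $1-w_i-(w_j+w_{j'})/2\ge w_i$.
- If criteria $i$ and $j$ have two each, place them so that their differences have opposite signs. Then $|\Delta|<\max(w_i,w_j)\le1-w_i-w_j$, which is the total capacity.

As in Section 6.1, the sets $U\cap[v]_\sigma$ intersect pairwise, where $\sigma$ now ranges over all probes. Extend this family to a committee $G(v)$. A probe separating $v$ from $v'$ contributes disjoint coalitions to $G(v)$ and $G(v')$. Hence the map is injective.

Let $s$ and $r$ be regular levels on different criteria, and let $I$ be a regular interval around $s$. Let $K$ be the set of types with a common slope over $v$ at $s$ and $r$. Suppose that $u\in U\setminus K$ has a slope $\lambda$ over $v$ at $r$. Then $u-\lambda v$ is constant on no subinterval of $I$, so it takes each value on a nowhere dense set.

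By Baire's theorem, we can choose levels $x_\nu\in I$ successively so that (P1) holds and, for every such $u$, the numbers $h^{vu}_\nu$ are pairwise incongruent. A subsequence is a probe $\sigma$ with reference $r$ and $U\cap[v]_\sigma=K$. Thus $K$ is winning in $G(v)$. Its members have the same preferences as $v$ near $(s,r)$, and every superset of a winning coalition is winning. This proves the stated property.

To attain the bound, use (4) with equal weights and $n\ge3$. Index the bits by the subsets $A$ of $\{1,\dots,m\}$. Give type $\kappa$ the bit $\xi_A=1$ exactly when $\kappa\in A$. For a committee $G$, give the model $v^G$ the bit $\xi_A=1$ exactly when $A\in G$.

Whether a given statement is accepted depends on at most two bits, say $A$ and $A'$. By maximality, $G$ contains exactly one of $A$ and its complement, and likewise for $A'$. These two winning coalitions share a member $\kappa$, whose two bits agree with those of $v^G$. Hence the $\Lambda(m)$ distinct models $v^G$ are all covered. ∎

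Suppose in addition that the marginals of the types have positive derivatives. Since $K$ meets every winning coalition, at regular levels $s$ and $r$ of criteria $i\ne j$ we obtain

$$\frac{v_i'(s)}{v_j'(r)}=\max_{A\in G(v)}\ \min_{u\in A}\ \frac{u_i'(s)}{u_j'(r)}.$$

One voting rule thus selects all these trade-offs of $v$.

### 6.5 Identification of any number of types

*Proof of Theorem 3.* Let $S=V(U)$ and $v\in S$. We first show that $v\in U$.

Call a statement accepted by $v$ *good* if some type accepts it and has a common slope over $v$ at all its entries. By Lemma 2(ii), good statements are dense among those accepted by $v$.

For $u\in U$, let $O_u$ be the set of $p\in(0,1)^n$ at whose coordinates $u$ has a common slope over $v$. These sets are open. They are pairwise disjoint by the hypothesis on $P$. Their union $O$ is dense, since good statements approximate each $(p,p)$.

Call $(p,p')$ a *step* if $p$ and $p'$ differ on one criterion only and $|v(p)-v(p')|<\min_jw_j(v)/2$. By the compensation rule, $v$ accepts a statement containing all coordinates of $p$ and $p'$. Nearby good statements show that points arbitrarily close to $p$ and $p'$ lie in a common $O_u$. So if both ends of a step lie in $O$, they lie in the same $O_u$.

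Any two points of $O$ are joined by a finite chain of steps in the open cube. A small translation preserves these steps and keeps each endpoint in its set $O_u$. Since $O$ is open and dense, some such translation moves every point of the chain into $O$. Hence $O=O_u$ for a single type $u$.

This type accepts every good statement, and therefore every statement accepted by $v$. Lemma 2(i), applied to the statements $(p,p)$, and (★) give $u=v$.

By Theorem 2(a), any competing population is now supported on $U$. For each $u\in U$, Lemma 2(ii) and the hypothesis on $P$ give a statement $z$ with $U[z]=\{u\}$. The probability of accepting $z$ determines the share of $u$. ∎

Under a stronger hypothesis, the two-criteria queries of [3] suffice.

**Corollary.** *Suppose that no two types of a finite population have proportional first marginals. Suppose also that, for each $j\ge2$, no two types have the same preferences on a nonempty open subset of the plane of criteria $1$ and $j$. Then unlinked two-criteria queries identify the population.*

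*Proof.* Theorem 3 identifies the population of renormalized restrictions to each plane $(1,j)$. Almost every model of a competing population is therefore proportional to some type on each of these planes. Its first marginal forces the same type for all $j$, so it equals that type. The plane $(1,2)$ determines the shares. ∎

## Conclusion

For continuous strictly increasing marginals on bounded scales, we have determined the exact number of types that anonymous sessions always identify, as a function of the session length and the largest weight. Beyond this number, a finite population still leaves finitely many candidate models, and it can be ambiguous only if two of its types agree on an open set.

These results concern identification from exact distributions of answers. They provide neither a finite questionnaire nor error rates under sampling or noise. Two further questions remain open. The first is the exact threshold when $n\ge3$ and only two-criteria queries are allowed, which can be smaller by Example 2. The second is whether the bound $\Lambda(m)$ holds whenever no weight exceeds $1/2$.

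## Appendix A. Details for Lemma 1

Let $I$ be an open interval in the domain of $f_1$. Let $C(I)$ be the set of numbers $c$ such that $f_1(s)+f_2(c-s)$ is defined and constant for $s\in I$.

Suppose that $c$ and $c+h$ belong to $C(I)$. Subtracting the two identities shows that $f_1(s+h)-f_1(s)$ does not depend on $s$, as long as $s$ and $s+h$ lie in $I$. By telescoping, the same holds with $h$ replaced by any integer multiple of $h$.

If $c$ is not isolated in $C(I)$, then $h\ne0$ can be taken arbitrarily small. By continuity, the same property then holds for every real shift. Thus $f_1$ preserves midpoints on $I$, and so it is affine there. It follows that $f_2$ is affine on $c-I$ with the same slope.

For $d=2$, let $E$ consist of the isolated points of the sets $C(I)$, over all intervals $I$ with rational endpoints. This set is countable. The hypothesis of the lemma puts $t_1+t_2$ in $C(I)$ for some such interval $I$ containing $t_1$. Since $t_1+t_2\notin E$, it is not isolated, and the conclusion follows.

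For $d\ge3$, vary $t_3$ slightly, keeping the later coordinates and the total sum fixed. This shows that $t_1+t_2$ is an interior point of $C(I)$ for a small interval $I$ around $t_1$. Hence $f_1$ and $f_2$ are affine near $t_1$ and $t_2$, with the same slope. The same argument applies to every pair of indices. ∎
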